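\documentclass{article}
\usepackage{amsthm,amsmath,amssymb,fullpage}

\newcommand{\E}{\mathrm{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\dm}{\mathbf{d}}
\newcommand{\dt}{\tilde{\mathbf{d}}}
\newcommand{\mm}{\mathbf{m}}
\newcommand{\sm}{\mathbf{s}}
\newcommand{\km}{\mathbf{k}}
\newcommand{\hm}{\mathbf{h}}
\newcommand{\gm}{\mathbf{g}}
\newcommand{\xm}{\mathbf{x}}
\newcommand{\im}{\mathbf{i}}
\newcommand{\Vh}{\widehat{V}}
\newcommand{\cut}[1]{\|#1\|_{\square}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}

\begin{document}

\title{Normality Is Enough: \\ Variance Bound Estimation for Design-based Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
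\maketitle

\begin{abstract}
A design-based confidence interval needs an asymptotically normal estimator and a consistent estimator of a variance bound. For general designs, the latter has been obtained from separate conditions that restrict how assignments behave four at a time. But are separate conditions needed? This paper shows that they are not. Take any design with assignment probabilities bounded away from zero and one, with any dependence and any rate of convergence. If the Horvitz-Thompson estimator is asymptotically normal for all bounded outcomes whose variance is of the largest order, then the usual variance bound estimator is consistent, once nearly unobservable pairs are treated as unobservable. Conversely, the $t$-statistic has its textbook limit for all such outcomes only if the estimator is normal. Valid intervals for optimal regression adjustment follow. For root-$n$ designs, much less than normality suffices. If the infeasible interval built on the true variance covers at one level of at least $2\Phi(\sqrt3)-1\approx 91.7\%$, then the variance bound estimator is consistent and the feasible interval covers too. At every lower level this implication is false.
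\end{abstract}

\section{Introduction}

The usual confidence interval for an average treatment effect rests on two limit theorems, one for the estimator and one for its estimated variance. Middleton (2018) gives a framework in which both quantities can be written down for any design, with or without regression adjustment. He takes the root-$n$ consistency and normality of Horvitz-Thompson (HT) estimators as primitives and shows that regression estimators with convergent coefficients inherit them. The accompanying variance bound estimator is motivated by analogy, and its consistency is left open.

The difficulty is that a variance estimator is quadratic in the assignment indicators, so its own variance involves joint probabilities for four units. The literature meets this with a further assumption. Aronow and Samii (2017) restrict dependence to be local. Middleton (2021), Harshaw, Middleton and S\"avje (2021) and Chang (2023) treat general designs by bounding arrays of fourth-order moments. Klosin and Roth (2026) view their variance estimator as an HT estimator over pairs and give sufficient conditions for its convergence. Conditions on fourth-order inclusion probabilities do the same work in survey sampling (Breidt and Opsomer, 2000). Such conditions come on top of a central limit theorem, which concerns linear statistics only and does not even bound their fourth moments.

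This paper shows that the second limit theorem is nonetheless a consequence of the first. It makes four contributions. First, if the HT estimator is asymptotically normal for all bounded outcomes whose variance is of the largest order, then the standard estimator of the Aronow-Samii bound, and of a wide class of other bounds, is consistent (Theorem \ref{thm.main}a). The only other requirement on the design is that marginal assignment probabilities stay away from zero and one.

Second, the converse holds in the same generality. If the $t$-statistic has the limit that the usual theory predicts, then its numerator is normal and its denominator is consistent (Theorem \ref{thm.main}b). Errors in the two cannot cancel for all outcomes. The designs in which the textbook $t$-statistic behaves as advertised are therefore exactly those in which the HT estimator is normal.

Third, the same hypothesis justifies Middleton's two optimal regression estimators and the intervals he proposes for them, at any rate of convergence (Theorem \ref{thm.reg}).

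Fourth, for root-$n$ designs no limit law is needed. The mean squared error of the variance bound estimator is controlled, in finite samples, by the undercoverage of the interval that uses the true variance (Theorem \ref{thm.finite}). Validity of that interval at a single critical value $z$ implies validity of the feasible interval, in every such design, if and only if $z\ge\sqrt3$ (Theorem \ref{thm.threshold}). The implication holds for 95\% intervals and fails for 90\% intervals.

Several ingredients have a history. For independent summands, Raikov (1938) tied normality of a sum to stability of the sum of squares, and Gin\'e, G\"otze and Mason (1997) determined when Student's statistic is normal. Theorem \ref{thm.main} is an analogue under arbitrary dependence. The basic device is to try the design on artificial Gaussian outcomes. It comes from the study of random projections, which are nearly normal when the length of the projected vector is concentrated (Sudakov, 1978; Diaconis and Freedman, 1984). The closest antecedent is the converse to that fact, due to D\"umbgen and Del Conte-Zerial (2013). The value $\sqrt3$ is known from the $t$-test with unequal variances (Bakirov and Sz\'ekely, 2005; Ibragimov and M\"uller, 2010). In the opposite direction to this paper, Chen (2026) shows that first- and second-order inclusion probabilities do not determine normality.

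\subsection{Plan of the paper}

Section \ref{sec.frame} sets out the framework. Section \ref{sec.main} proves the equivalence for arbitrary designs, and Section \ref{sec.reg} applies it to regression adjustment. Section \ref{sec.rootn} treats root-$n$ designs. Section \ref{sec.specific} considers specific designs and shows that the condition on marginal probabilities cannot be dropped.

\section{Framework}\label{sec.frame}

\subsection{The Neyman model and the Horvitz-Thompson estimator}

As in Middleton (2018), the potential outcomes of $n$ units are stacked in a fixed vector $y$ of length $N=2n$, with control outcomes multiplied by $-1$. The average treatment effect is $\delta=n^{-1}1'y$. Let $R_i$ indicate that entry $i$ is observed, and put $\pi_i=\E R_i$ and $\pi_{ij}=\E R_iR_j$. Define
\[
W_i:=R_i/\pi_i,\qquad Z:=W-1,\qquad \dm:=\E[ZZ'],\qquad v(y):=y'\dm y .
\]
Thus $1+d_{ij}=\pi_{ij}/(\pi_i\pi_j)$. The HT estimator $n^{-1}W'y$ has error $n^{-1}Z'y$ and variance $n^{-2}v(y)$. The general results use only that $R$ is a random binary vector, so they apply equally to several arms, exposure mappings and surveys.

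Limits are taken along a sequence of designs, and the index is suppressed. A sequence of vectors is ``bounded'' if $\|y\|_\infty=O(1)$. The letters $c$ and $C$ denote positive constants that may change from line to line. Except in Section \ref{sec.overlap}, the following is in force.

\medskip\noindent\textbf{Assumption (overlap).} For a constant $\pi_*>0$ and all $i$, $\pi_*\le\pi_i\le1-\pi_*$.

\medskip\noindent Then the entries of $\dm$ lie in $J:=[-1,1/\pi_*]$, $d_{ii}\ge\pi_*$, and $\pi_*\le|Z_i|\le1/\pi_*$.

\subsection{Variance bounds and their estimator}

A matrix $\dt$ is a variance bound if $\dt-\dm$ is positive semi-definite (p.s.d.). It is identified if $\tilde d_{ij}=0$ whenever $\pi_{ij}=0$. The standard unbiased estimator of $\tilde v(y):=y'\dt y$ is
\[
\Vh(y):=\sum_{i,j}\tilde d_{ij}\,y_iy_j\frac{R_iR_j}{\pi_{ij}}=W'(\mm\circ yy')W,\qquad m_{ij}:=\frac{\tilde d_{ij}}{1+d_{ij}},
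\]
where $0/0=0$ and $\circ$ is the entrywise product. Functions of a matrix are applied entrywise throughout.

To avoid assumptions on pairwise probabilities, pairs that are almost never seen together will be treated as unobservable. Fix $\tau\in(0,1/4]$. Let $\psi(x)$ equal $0$ for $1+x\le\tau$, equal $1$ for $1+x\ge2\tau$, and be linear in between.

\begin{definition}[Trimmed Aronow-Samii bound]\label{def.as}
The ``trimmed Aronow-Samii (AS) bound'' is
\[
\dt=\dm\circ\psi(\dm)+\diag(a),\qquad a_i:=\sum_j|d_{ij}|\,\{1-\psi(d_{ij})\}.
\]
\end{definition}

This is a bound because $\dt-\dm$ is diagonally dominant with a nonnegative diagonal. If every $\pi_{ij}$ is either zero or at least $2\tau\pi_i\pi_j$, it is exactly the bound of Aronow and Samii (2017). If in addition no $\pi_{ij}$ is zero, then $\dt=\dm$ and $\Vh$ is the classical HT variance estimator.

\subsection{Three asymptotic conditions}

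For a matrix $\km$, let $\cut{\km}:=\max\{|x'\km y|:x,y\in[-1,1]^N\}$. The scale of a design is its worst-case variance,
\[
\sigma^2:=\cut{\dm}=\max_{\|y\|_\infty\le1}v(y).
\]
Nothing is assumed about how $\sigma$ grows. A bounded sequence $y$ is called ``leading'' if $v(y)\ge c\sigma^2$ for some $c>0$. In a completely randomized experiment this is the familiar requirement that the variance of the estimator be of order $1/n$.

\begin{enumerate}
\item[(N)] (Normal estimator) For every leading $y$, $Z'y/\sqrt{v(y)}\xrightarrow{d}N(0,1)$.
\item[(T)] (Normal $t$-statistic) For every leading $y$,
\[
T(y):=\frac{Z'y}{\sqrt{\Vh(y)}}\sqrt{\frac{\tilde v(y)}{v(y)}}\xrightarrow{d}N(0,1),
\]
with $T(y):=\infty$ when $\Vh(y)\le0$.
\item[(V)] (Consistent bound estimator) $\sup_{\|y\|_\infty\le1}\E\{\Vh(y)-\tilde v(y)\}^2=o(\sigma^4)$.
\end{enumerate}

Condition (T) says that the $t$-statistic is approximately $N(0,v/\tilde v)$. The usual interval is then conservative, and exact when the bound is.

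A vector attaining $\sigma^2$ can be used to complete any subsequence. Hence (N) and (T) apply along subsequences, and they hold uniformly over $\{\|y\|_\infty\le K,\ v(y)\ge c\sigma^2\}$ for fixed $K$ and $c$. In particular, (N) gives, for every $K$,
\begin{equation}\label{eq.cos}
\sup_{\|y\|_\infty\le K}\left|\E\cos(Z'y/\sigma)-e^{-v(y)/(2\sigma^2)}\right|\to0,
\end{equation}
since both terms are within $c/2$ of one when $v(y)<c\sigma^2$.

\section{Variance Bound Estimation for Arbitrary Designs \\ (-or- Normality Is Enough)}\label{sec.main}

\subsection{Defining a class of bounds, and the main result}

\begin{definition}[Short vectors, tame matrices and regular bounds]
A sequence of vectors $x$ is ``short'' if $\|x\|_\infty=O(\sigma)$ and $\|x\|_1=O(\sigma^2)$. A sequence of symmetric matrices $\km$ is ``tame'' if it maps bounded vectors to short ones, that is, if $\max_i\sum_j|k_{ij}|=O(\sigma)$ and $\cut\km=O(\sigma^2)$. A sequence of matrices $\sm$ is ``regular'' if it is p.s.d., has bounded diagonal, and $\cut\sm=O(\sigma^2)$. A ``regular bound'' is a variance bound of the form
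\[
\dt=\sm\circ\psi(\dm)+\diag(a)
\]
with $\sm$ regular and $a$ short.
\end{definition}

The trimmed AS bound is a regular bound, as shown below. So is any bound that has bounded diagonal, has worst case $O(\sigma^2)$, and vanishes wherever $\pi_{ij}<2\tau\pi_i\pi_j$: take $\sm=\dt$ and $a=0$.

\begin{theorem}\label{thm.main}
Consider any sequence of designs with overlap.
\begin{enumerate}
\item[(a)] If (N) holds, then (V) and (T) hold for every regular bound.
\item[(b)] If (T) holds for the trimmed AS bound, then (V) and (N) hold.
\end{enumerate}
\end{theorem}

Under (V), $\Vh(y)/\tilde v(y)\xrightarrow{p}1$ for leading $y$, so (N) and (T) are equivalent by Slutsky's theorem. In both parts, then, only (V) has to be proved.

\subsection{Preliminaries}

Grothendieck's inequality (see Pisier, 2012) states that $|\sum_{i,j}k_{ij}\langle u_i,u_j^*\rangle|\le2\cut\km$ for vectors $u_i,u^*_j$ in the unit ball of a real Hilbert space. Apply it in $L^2$, multiplying one family by the sign of $U'\km U^*$. For random vectors $U$ and $U^*$ this gives
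\begin{equation}\label{eq.groth}
\E|U'\km U^*|\le2\cut\km\,\max_i(\E U_i^2)^{1/2}\,\max_j(\E U_j^{*2})^{1/2}.
\end{equation}
Put $g(x):=\psi(x)/(1+x)$, with $g(-1)=0$. For a regular bound, $\mm=\sm\circ g(\dm)+\diag(\pi_ia_i)$. Since $\pi_iW_i^2=W_i$,
\begin{equation}\label{eq.vhat}
\Vh(y)=W'\{\sm\circ g(\dm)\circ yy'\}W+\sum_ia_iy_i^2W_i .
\end{equation}

\begin{lemma}\label{lem.tame}
\begin{enumerate}
\item[(a)] A regular $\sm$ is tame and has $\sum_{i,j}s_{ij}^2=O(\sigma^2)$. The matrix $\dm$ is regular.
\item[(b)] Let $\gm$ be p.s.d.\ with bounded diagonal. If $\km$ is tame, so is $\km\circ\gm$. If $\km$ is regular, so is $\km\circ\gm$.
\item[(c)] If $\sm$ is regular and a symmetric $\km$ has $|k_{ij}|\le\eta|s_{ij}d_{ij}|$ for a constant $\eta$, then $\km$ is tame and $\cut\km\le C\eta\sigma^2$.
\item[(d)] The trimmed AS bound is a regular bound. For every regular bound, $\dt$ and $\mm$ are tame.
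\end{enumerate}
\end{lemma}
\begin{proof}
(a) By Cauchy-Schwarz, $|(\sm x)_i|\le(s_{ii}\,x'\sm x)^{1/2}$, which bounds the row sums. For $Y\sim N(0,\sm)$, $\sum s_{ij}^2=\E[Y'\sm Y]$, and (\ref{eq.groth}) applies. Overlap bounds the diagonal of $\dm$.

(b) The entries of $\gm$ are bounded, which controls the row sums. For $Y\sim N(0,\gm)$, $x'(\km\circ\gm)y=\E[(x\circ Y)'\km(y\circ Y)]$, and (\ref{eq.groth}) applies. Entrywise products of p.s.d.\ matrices are p.s.d.

(c) The row sums are at most a constant times those of $\sm$. Also $\sum|s_{ij}d_{ij}|=O(\sigma^2)$, by (a) and Cauchy-Schwarz.

(d) Where $\psi(d_{ij})<1$, $|d_{ij}|\ge1/2$. So $a_i\le2\sum_jd_{ij}^2$ in Definition \ref{def.as}, and $a$ is short by (a). Both $\psi$ and $g$ have the form $1+xh(x)$ with $h$ continuous on $J$, so the last claim follows from (a) and (c).
\end{proof}

The proofs use Gaussian outcomes, which must be clipped before (N) or (T) can be applied. Let $Y$ be centered Gaussian with bounded variances, independent of $R$, and let $Y^K$ be its entrywise projection on $[-K,K]$. There are numbers $\epsilon_K\to0$, not depending on $n$, with $\E(Y_i-Y_i^K)^2\le\epsilon_K^2$. By (\ref{eq.groth}), for symmetric $\km$,
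\begin{equation}\label{eq.clip}
\E\{Z'(Y-Y^K)\}^2=\E\,v(Y-Y^K)\le2\sigma^2\epsilon_K^2,\qquad
\E\left|Y'\km Y-(Y^K)'\km Y^K\right|\le C\cut\km\epsilon_K .
\end{equation}

The next lemma is what allows rate and dependence conditions to be dispensed with. It says that normality forces every group of $O(\sigma)$ entries to be negligible.

\begin{lemma}\label{lem.short}
Suppose that (N) holds, or that (T) holds for the trimmed AS bound. Then $v(x)=o(\sigma^4)$ for every short $x$.
\end{lemma}
\begin{proof}
Suppose not. Take the positive or negative part of the offending vector and divide by $\sigma$. Along a subsequence, this gives a leading $x\ge0$ with $\|x\|_1=O(\sigma)$. Since $Z'x\ge-\|x\|_1$, the variable $Z'x/\sqrt{v(x)}$ is bounded below. This contradicts (N).

To contradict (T), $x$ is first concentrated on positively correlated entries, by a form of dependent random choice (Fox and Sudakov, 2011). There is a constant $\kappa>0$ with $v(x)\ge2\kappa\|x\|_1^2$. Also $\|x\|_1\ge c\sigma$, because $v(x)\le\|x\|_1^2/\pi_*$. Let $W^{(1)},\dots,W^{(k)}$ be independent copies of $W$ and put $X=x\circ W^{(1)}\circ\dots\circ W^{(k)}$. Then $\E X_iX_j=x_ix_j(1+d_{ij})^k$. Hence, using Jensen's inequality for the first bound,
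\[
\E\|X\|_1^2\ge(1+2\kappa)^k\|x\|_1^2,\qquad \E\sum_{i,j:\,d_{ij}<\kappa}X_iX_j\le(1+\kappa)^k\|x\|_1^2 .
\]
Given $\eta>0$, fix $k$ with $(1+2\kappa)^k\ge1+(1+\kappa)^k/\eta$. Some realization $y$ of $X$ then satisfies
\[
\|y\|_1^2\ge\|x\|_1^2+\eta^{-1}\sum_{i,j:\,d_{ij}<\kappa}y_iy_j .
\]
This $y$ is bounded and nonnegative, and $v(y)\ge\{\kappa(1-\eta)-\eta\}\|y\|_1^2$. So $y$ is leading if $\eta$ is small.

Put $\kappa'=\kappa/(1+\kappa)$. The entries $d_{ij}g(d_{ij})$ are bounded, and are at least $\kappa'$ when $d_{ij}\ge\kappa$. By (\ref{eq.vhat}),
\[
\Vh(y)\ge\kappa'(W'y)^2-C\eta\|y\|_1^2,
\]
where $C$ depends only on $\tau$ and $\pi_*$. Take $C\eta\le\kappa'/2$. Whenever $Z'y>0$, we have $W'y>\|y\|_1$, and so $\Vh(y)\ge\kappa'(W'y)^2/2\ge\kappa'(Z'y)^2/2$. Because $\tilde v(y)/v(y)$ is bounded, the finite values of $T(y)$ are bounded above. This contradicts (T).
\end{proof}

Since the short sequence is arbitrary, the conclusion is uniform over all vectors that are short with given constants.

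\subsection{A normal estimator has a consistent variance bound estimator}

\begin{lemma}\label{lem.quad}
Under (N), $\V(W'\sm W)=o(\sigma^4)$ for every regular $\sm$.
\end{lemma}
\begin{proof}
Let $Q=Z'\sm Z/\sigma^2$, a bounded variable, and let $q=\E Q$. Draw $Y\sim N(0,\sm)$ independently of $R$. For $t>0$, conditioning on $R$ gives
\[
\E e^{-t^2Q/2}=\E\cos(tZ'Y/\sigma).
\]
Now evaluate the right side the other way. Replace $Y$ by $Y^K$, apply (\ref{eq.cos}) conditionally on $Y$, and undo the replacement. The functions $\cos x$ and $e^{-x^2/2}$ are 1-Lipschitz and $\sqrt v$ is a seminorm, so (\ref{eq.clip}) yields
\[
\left|\E e^{-t^2Q/2}-\E e^{-t^2v(Y)/(2\sigma^2)}\right|\le3t\epsilon_K+o(1).
\]
As $K$ is arbitrary, the left side tends to zero.

The variable $v(Y)$ has mean $q\sigma^2$ and variance $2\tr(\sm\dm\sm\dm)=2\E\,v(\sm Z)$. Every realization of $\sm Z$ is short, with the same constants, so this variance is $o(\sigma^4)$ by Lemma \ref{lem.short}. Taking $t^2=2$ and $t^2=4$ gives $\E e^{-Q}=e^{-q}+o(1)$ and $\E e^{-2Q}=e^{-2q}+o(1)$. Thus $\E(e^{-Q}-e^{-q})^2\to0$, and $\E(Q-q)^2\to0$ because $Q$ is bounded.

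Finally, $W'\sm W=Z'\sm Z+2Z'\sm1+1'\sm1$, and $\sm1$ is short.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(a)]
Take any sequence $y$ with $\|y\|_\infty\le1$. The last term of (\ref{eq.vhat}) has variance $o(\sigma^4)$ by Lemma \ref{lem.short}. Since $g(x)=1+xh(x)$ with $h$ continuous, for each $\eta>0$ there is a polynomial $p$ with $|g(x)-p(x)|\le\eta|x|$ on $J$. By Lemma \ref{lem.tame}(c), replacing $g$ by $p$ changes the first term of (\ref{eq.vhat}) by at most $C\eta\sigma^2$ under every assignment. By Lemma \ref{lem.tame}(b), $\sm\circ p(\dm)\circ yy'$ is a fixed finite linear combination of regular matrices, and Lemma \ref{lem.quad} applies to each. Hence $\limsup\sigma^{-4}\V\{\Vh(y)\}\le C\eta^2$. Since $\Vh$ is unbiased and $\eta$ is arbitrary, (V) follows.
\end{proof}

\subsection{A normal $t$-statistic comes from a normal estimator}

In this subsection $\dt$ is the trimmed AS bound and (T) holds. The first step shows that, for Gaussian outcomes, the estimated variance must move in proportion to the realized variance of the estimator. The second shows that this is possible only if neither moves.

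\begin{lemma}\label{lem.track}
Let $\hm=\dm\circ\gm$, where $\gm$ is p.s.d.\ with bounded diagonal, and suppose $\tr(\hm\dm)\ge c\sigma^2$. Put $A=Z'\hm Z$ and $B=W'(\hm\circ\mm)W$. Then $A/\E A-B/\E B\to0$ in $L^2$.
\end{lemma}
\begin{proof}
Here $\E B=\tr(\hm\dt)\ge\tr(\hm\dm)=\E A$, and both ratios are bounded by Lemma \ref{lem.tame}. Draw $Y\sim N(0,\hm)$ independently of $R$. For short $x$, (\ref{eq.groth}) and Lemma \ref{lem.short} give
\[
x'\hm x=\tr\{(\dm\circ xx')\gm\}\le C\max_{\|u\|_\infty\le1}v(x\circ u)=o(\sigma^4).
\]
For tame $\km$, a second use of (\ref{eq.groth}) then gives
\[
\V(Y'\km Y)=2\E[Y'\km\hm\km Y]\le C\max_{\|u\|_\infty\le1}(\km u)'\hm(\km u)=o(\sigma^4).
\]
Apply this to $\dm$, to $\dt$ and, conditionally on $R$, to $\mm\circ WW'$. The result is
\[
v(Y)=\E A+o_p(\sigma^2),\qquad\tilde v(Y)=\E B+o_p(\sigma^2),\qquad\Vh(Y)=B+o_p(\sigma^2).
\]
Moreover $Z'Y=\sqrt A\,\xi$, with $\xi$ standard normal and independent of $R$.

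Let $K\to\infty$ so slowly that (T) still holds uniformly over $\{\|y\|_\infty\le K,\ v(y)\ge c\sigma^2/2\}$. By (\ref{eq.clip}), the three approximations also hold for $Y^K$, and $Z'Y^K=\sqrt A\,\xi+o_p(\sigma)$. Conditioning on $Y$ shows that $T(Y^K)\xrightarrow{d}N(0,1)$.

Let $(\alpha,\beta)$ be any subsequential limit in law of $(A/\E A,B/\E B)$, taken independent of $\xi$. Then $\alpha\ge0$ and $\E\alpha=\E\beta=1$. By the portmanteau theorem,
\[
\PP(\alpha\xi^2>t^2\beta)\le\PP(\xi^2>t^2)\quad\text{for all }t>0 .
\]
For $0<\theta<1$, the left side is at least $\PP(\theta\alpha>\beta)\,\PP(\xi^2>\theta t^2)$. Letting $t\to\infty$ gives $\PP(\theta\alpha>\beta)=0$. So $\alpha\le\beta$ almost surely, and equality of the means forces $\alpha=\beta$. Boundedness gives convergence in $L^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm.main}(b)]
Put $\mu(x):=xg(x)$, and note that $\max_J\mu<1$. Take a sequence $y$ with $\|y\|_\infty\le1$, and let $D$ be $\sigma^{-2}Z'\{\mu(\dm)\circ yy'\}Z$ minus its mean. By (\ref{eq.vhat}) and Lemma \ref{lem.short}, it suffices to show $\E D^2\to0$. Suppose instead that $\E D^2\ge c$ along a subsequence.

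Let $\mathcal F$ be the space of functions $\phi(x)=bx+x^2h(x)$ on $J$, with $h$ continuous and norm $|b|+\|h\|_\infty$. Polynomials without constant term are dense in $\mathcal F$, and multiplication by $\mu$ is a bounded operator on it. For $\phi=(\phi_0,\phi_1)\in\mathcal F^2$, put $\hm_\phi=\phi_0(\dm)+\phi_1(\dm)\circ yy'$ and
\[
\lambda(\phi)=\lim\frac{\tr(\hm_\phi\dm)}{\sigma^2},\qquad
\tilde\lambda(\phi)=\lim\frac{\tr(\hm_\phi\dt)}{\sigma^2},\qquad
\ell(\phi)=\lim\frac{\E[D\,Z'\hm_\phi Z]}{\sigma^2}.
\]
By Lemma \ref{lem.tame}, the three expressions are uniformly bounded linear functionals on a separable space. The limits therefore exist for all $\phi$ along a further subsequence. Since $\ell(0,\mu)=\lim\E D^2$, $\ell$ is not zero.

The key identity is
\begin{equation}\label{eq.factor}
\ell(\phi)\,\tilde\lambda(\phi)=\ell(\mu\phi)\,\lambda(\phi)\qquad\text{for all }\phi\in\mathcal F^2 .
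\end{equation}
Consider first the cone of pairs of polynomials with nonnegative coefficients and no constant term. There $\hm_\phi=\dm\circ\gm$ with $\gm$ as in Lemma \ref{lem.track}. If $\lambda(\phi)=0$, then $\sigma^{-2}Z'\hm_\phi Z\to0$ in $L^1$, so $\ell(\phi)=0$ and (\ref{eq.factor}) holds. If $\lambda(\phi)>0$, Lemma \ref{lem.track} applies. Its $B$ equals $Z'\hm_{\mu\phi}Z$ plus a constant plus $Z'x$ for a short $x$. Multiplying its conclusion by the bounded, centered variable $D$ and taking expectations gives (\ref{eq.factor}). For each degree, (\ref{eq.factor}) is a polynomial identity in the coefficients that holds on the positive orthant, so it holds for all coefficients. Density completes its proof.

The argument also shows that $\lambda(\phi)>0$ for some $\phi$ in the cone, since otherwise $\ell$ would be zero. Now a product of two linear functionals vanishes on a vector space only if one of them does. By (\ref{eq.factor}), either $\tilde\lambda$ or $\ell$ vanishes on the kernel of $\lambda$, and so is a multiple of $\lambda$.

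Suppose $\tilde\lambda=r\lambda$. Then $r\ge1$, because $\tilde\lambda\ge\lambda$ on the cone. By (\ref{eq.factor}), $\ell\{(r-\mu)\phi\}=0$ for all $\phi$. Since $\max\mu<1$, the function $\phi/(r-\mu)=\phi/r+\phi\mu/\{r(r-\mu)\}$ lies in $\mathcal F^2$ whenever $\phi$ does. So $\ell=0$, a contradiction.

Suppose $\ell=r\lambda$, where necessarily $r\ne0$. By (\ref{eq.factor}), $\tilde\lambda(\phi)=\lambda(\mu\phi)$ for all $\phi$. Taking $\hm_\phi=\dm$ and using $\tilde d_{ij}=\mu(d_{ij})(1+d_{ij})+a_i1\{i=j\}$,
\[
\sum_{i,j}\frac{d_{ij}^2\,\psi(d_{ij})}{1+d_{ij}}+\sum_id_{ii}\sum_j|d_{ij}|\{1-\psi(d_{ij})\}=o(\sigma^2).
\]
By overlap the left side is at least $c\sum d_{ij}^2$. The entries of $\hm_\phi$ are at most a constant times $|d_{ij}|$, so $\lambda=0$. This is again a contradiction.
\end{proof}

\section{Inference After Regression Adjustment}\label{sec.reg}

Let $\xm$ be an $N\times l$ covariate matrix with $l$ fixed and bounded entries. A coefficient estimator $\widehat b$ defines the generalized regression estimator $\widehat\delta^{R}=n^{-1}(W'y-Z'\xm\widehat b)$. The best fixed coefficient is $b^{opt}=(\xm'\dm\xm)^{(-)}\xm'\dm y$, where $(\cdot)^{(-)}$ is the Moore-Penrose inverse. Middleton (2018) proposes to estimate it by
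\[
\widehat b^{3HT}=(\xm'\dm\xm)^{(-)}\xm'\dm\,(W\circ y),\qquad
\widehat b^{2R}=\widehat b^{3HT}-(\xm'\dm\xm)^{(-)}\xm'\dm\diag(Z)\,\xm\,\widehat b^{wls},
\]
where $\widehat b^{wls}$ is the inverse probability weighted least squares coefficient.

\begin{theorem}\label{thm.reg}
Assume (N). Let $y$ be bounded and let $\dt$ be a regular bound.
\begin{enumerate}
\item[(a)] If the nonzero eigenvalues of $\xm'\dm\xm/\sigma^2$ are bounded away from zero, then $b^{opt}$ is bounded and $\widehat b^{3HT}-b^{opt}\xrightarrow{p}0$. The same holds for $\widehat b^{2R}$ if $\widehat b^{wls}=O_p(1)$.
\item[(b)] Suppose $\widehat b-b\xrightarrow{p}0$ for a bounded nonrandom $b$, and $u=y-\xm b$ is leading. Then
\[
\frac{n(\widehat\delta^R-\delta)}{\sqrt{v(u)}}\xrightarrow{d}N(0,1),\qquad\frac{\Vh(y-\xm\widehat b)}{\tilde v(u)}\xrightarrow{p}1 .
\]
Hence $\widehat\delta^R\pm zn^{-1}\Vh(y-\xm\widehat b)^{1/2}$ has asymptotic coverage at least $2\Phi(z)-1$.
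\item[(c)] If $b=b^{opt}$ in (b), coverage is retained when the residuals in $\Vh$ come from any other coefficient estimator that approaches a bounded nonrandom sequence.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) The entries of $\xm'\dm y$ are $O(\sigma^2)$, so $b^{opt}$ is bounded. Each entry of $\xm'\dm(Z\circ y)$ and of $\xm'\dm\diag(Z)\xm$ is $Z'x$ for a short $x$, because $\dm$ is tame. By Lemma \ref{lem.short} these entries are $o_p(\sigma^2)$.

(b) We have $n(\widehat\delta^R-\delta)=Z'u-Z'\xm(\widehat b-b)=Z'u+o_p(\sigma)$, and (N) applies to $u$. With $\widehat u=y-\xm\widehat b$,
\[
|\Vh(\widehat u)-\Vh(u)|\le\pi_*^{-2}\cut\mm\,\|\widehat u-u\|_\infty\|\widehat u+u\|_\infty=o_p(\sigma^2).
\]
Theorem \ref{thm.main}(a) applied to $u$ gives the second limit.

(c) If $u^*$ is the limiting residual of the other estimator, then $\tilde v(u^*)\ge v(u^*)\ge v(u)$, and the second limit in (b) applies to $u^*$.
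\end{proof}

\begin{remark}
Part (c) justifies the ``borrowed'' bound of Middleton (2018), which takes residuals from the coefficient that minimizes $\tilde v$. Because $\dt$ is tame, part (a) holds for that coefficient with $\dt$ in place of $\dm$.
\end{remark}

\section{Root-$n$ Designs \\ (-or- Why 95\% Is Enough and 90\% Is Not)}\label{sec.rootn}

In this section the operator norms $\|\dm\|$ and $\|\dt\|$ are at most a constant $L$, so that $\sigma^2$ is of order $N$. The bound is assumed to vanish wherever $\pi_{ij}<\tau\pi_i\pi_j$. The trimmed AS bound qualifies when $\|\dm\|$ is bounded, since $\|\dt-\dm\|\le2\max_ia_i\le4\|\dm\|^2$. No limit law is assumed. Constants depend only on $\pi_*$, $\tau$, $L$ and the critical value $z$.

\subsection{Undercoverage measures the error of variance estimation}

The ``oracle interval'' is the HT estimator plus or minus $z$ true standard deviations. Its coverage is $c_z(y):=\PP\{|Z'y|\le z\sqrt{v(y)}\}$. With $\im$ the identity matrix, define
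\[
\rho(z):=\sup_{\frac12\im\preceq\sm\preceq\frac32\im}\Big\{2\Phi(z)-1-\E_{Y\sim N(0,\sm)}\,c_z(Y)\Big\},\qquad
\Omega:=\sup_{\hm=\hm',\ \|\hm\|\le1}\frac{\V(Z'\hm Z)}{N^2}.
\]
The first is the largest average undercoverage of the oracle interval. The second measures the instability of quadratic statistics. Also define, for standard normal $\xi$ with density $\varphi$,
\[
F(x):=\PP(\xi^2\le z^2x),\qquad f(x):=F(1/x)=2\Phi(z/\sqrt x)-1 .
\]

\begin{lemma}\label{lem.cover}
Let $\frac12\im\preceq\sm\preceq\frac32\im$, $Y\sim N(0,\sm)$ and $Q=Z'\sm Z$. Then $\E\,c_z(Y)=\E f(Q/\E Q)+O(1/N)$.
\end{lemma}
\begin{proof}
Provided in the Appendix.
\end{proof}

\begin{theorem}\label{thm.finite}
For $z>\sqrt3$,
\[
c\,\Omega-C/N\ \le\ \rho(z)\ \le\ C\,\Omega+C/N .
\]
For $z=\sqrt3$, the lower bound holds with $\Omega^2$ in place of $\Omega$. Moreover,
\begin{equation}\label{eq.mse}
\sup_{\|y\|_\infty\le1}N^{-2}\,\E\{\Vh(y)-\tilde v(y)\}^2\le C(\Omega+1/N).
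\end{equation}
\end{theorem}
\begin{proof}
By overlap, $Q/\E Q$ stays in a fixed compact subset of $(0,\infty)$. The upper bound on $\rho$ follows from Lemma \ref{lem.cover} and a second-order expansion of $f$ at one.

For the lower bound, $f$ solves the heat equation $\partial_xf=\frac12\partial_z^2f$. Hence
\[
f''(1)=\tfrac12z(3-z^2)\varphi(z),\qquad f''''(1)=-\tfrac18(z^7-21z^5+105z^3-105z)\varphi(z).
\]
The first is negative for $z>\sqrt3$. At $z=\sqrt3$ it is zero, and the second is $-6z\varphi(z)$. So for all small $x$,
\begin{equation}\label{eq.even}
\tfrac12\{f(1+x)+f(1-x)\}\le f(1)-cx^k,
\end{equation}
with $k=2$ if $z>\sqrt3$ and $k=4$ if $z=\sqrt3$.

Take a symmetric $\hm$ with $\|\hm\|\le1$. Put $r=\tr(\hm\dm)/\tr\dm\in[-1,1]$ and $\hm_0=\hm-r\im$, and define
\[
X=Z'\hm_0Z/\tr\dm,\qquad U=Z'Z/\tr\dm-1 .
\]
Both are bounded and centered. Because $R_i$ is binary, $Z_i^2=d_{ii}+(d_{ii}-1)Z_i$, and so $\E U^2\le C/N$. For $\sm=\im\pm\epsilon\hm_0$, the ratio $Q/\E Q$ equals $1+U\pm\epsilon X$. Fix $\epsilon\le1/4$ so small that $|\epsilon X|\le1/2$ and (\ref{eq.even}) applies to $x=\epsilon X$. Expanding in $U$, and using $\frac12\{f'(1+x)+f'(1-x)\}=f'(1)+O(x^2)$,
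\[
\tfrac12\{f(1+U+\epsilon X)+f(1+U-\epsilon X)\}\le f(1)-cX^k+f'(1)U+C|U|X^2+CU^2 .
\]
Since $X^4\le CX^k$, the term $C|U|X^2$ is at most $cX^k/2+C'U^2$. Taking expectations and using Lemma \ref{lem.cover} gives $\rho(z)\ge c\,\E X^k-C/N$. The centered value of $Z'\hm Z$ is $(X+rU)\tr\dm$, so $N^{-2}\V(Z'\hm Z)\le C(\E X^2+1/N)$. Both lower bounds follow.

Finally, $|m_{ij}-\tilde d_{ij}|\le|\tilde d_{ij}d_{ij}|/\tau$. By Cauchy-Schwarz the rows of the right side sum to at most $L^2/\tau$, so $\|\mm\|\le C$. With $\hm=\mm\circ yy'$, we have $\Vh(y)=Z'\hm Z+2Z'\hm1+1'\hm1$ and $\|\hm\|\le\|\mm\|$. This gives (\ref{eq.mse}).
\end{proof}

\subsection{The threshold is exactly $\sqrt3$}

\begin{definition}[Valid interval]
An interval centered at the HT estimator with half-length $zs(y)/n$ is ``valid'' if, for every $\eta>0$,
\[
\liminf_n\inf_{\|y\|_\infty\le1}\PP\big\{|Z'y|\le zs(y)+\eta\sqrt N\big\}\ge2\Phi(z)-1 .
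\]
The oracle interval has $s(y)^2=v(y)$. The ``feasible interval'' has $s(y)^2=\max\{\Vh(y),0\}$.
\end{definition}

The arbitrarily small allowance $\eta$ accommodates degenerate outcomes and limit laws with atoms.

\begin{theorem}\label{thm.threshold}
\begin{enumerate}
\item[(a)] Let $z\ge\sqrt3$. If the oracle interval is valid at $z$, then (V) holds and the feasible interval is valid at $z$.
\item[(b)] For every $0<z<\sqrt3$, there is a sequence of two-arm designs satisfying the assumptions of this section in which the oracle interval is valid at $z$ and the feasible AS interval is not.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take any sequence $\sm$ allowed in the definition of $\rho$, let $Y\sim N(0,\sm)$, and fix $\eta>0$. By (\ref{eq.clip}), for $K$ large, $|Z'(Y-Y^K)|+z\sqrt{v(Y-Y^K)}\le\eta\sqrt N$ with probability at least $1-\eta$. Validity applied to $Y^K/K$, with allowance $\eta/K$, then gives
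\[
\PP\big\{|Z'Y|\le z\sqrt{v(Y)}+2\eta\sqrt N\big\}\ge2\Phi(z)-1-\eta-o(1).
\]
Here $v(Y)=\tr(\sm\dm)+o_p(N)$. Also $Z'Y/\sqrt N$ has a bounded density, being a mixture of normals with variances bounded below. Removing $2\eta\sqrt N$ therefore costs at most $C\eta+o(1)$. Thus $\limsup\rho(z)\le0$, and Theorem \ref{thm.finite} gives $\Omega\to0$ and (V). Since $\tilde v\ge v$, the feasible interval is valid.

(b) Group the units in pairs, and code treatment and control as $S_i=1$ and $S_i=-1$. One fair coin sets $x=\pm\epsilon$. Given $x$, the pairs are independent, each sign is fair, and the correlation within a pair is $\theta+x$, where $\theta=0.9$. Then $\|\dm\|\le4$, and for $\tau\le0.05$ the trimmed bound is the ordinary AS bound.

The HT error is $Z'y=\sum_iS_i(y_{0i}+y_{1i})$, where $y_{0i}$ and $y_{1i}$ are the potential outcomes of unit $i$. Given the coin, its variance is $v(y)(1\pm\gamma)$ for some $|\gamma|\le\epsilon/(1-\theta)$. For leading $y$, the Lindeberg theorem shows that the oracle coverage is $\frac12\{f(1+\gamma)+f(1-\gamma)\}+o(1)$. Since $z<\sqrt3$, $f$ is convex near one. So for small $\epsilon$ this is at least $f(1)+o(1)$. If $v(y)=o(N)$, the allowance $\eta\sqrt N$ gives coverage tending to one. The oracle interval is therefore valid.

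Now let every potential outcome equal one. A pair whose signs have product $P$ contributes $8(1+\theta+x)$ to the conditional variance of $Z'y$. It contributes
\begin{equation}\label{eq.pair}
8(1+P)-\frac{8P}{1+\theta P}=8(1+P)-\frac{8(P-\theta)}{1-\theta^2}
\end{equation}
to $\Vh(y)$, and there are no terms across pairs. Given $x$, the ratio of $\Vh(y)$ to the conditional variance converges to
\[
1-\frac{x}{(1-\theta^2)(1+\theta+x)}=1-bx+\frac{bx^2}{1+\theta}+O(x^3),\qquad b=\frac1{(1-\theta^2)(1+\theta)} .
\]
We have $F'(1)=z\varphi(z)$ and $F''(1)=-z\varphi(z)(1+z^2)/2$. The feasible coverage therefore converges to
\[
2\Phi(z)-1+\epsilon^2b^2z\varphi(z)\Big\{1-\theta^2-\frac{1+z^2}4\Big\}+O(\epsilon^3).
\]
As $1-\theta^2<1/4$, this is below the nominal level for small fixed $\epsilon$. It remains so for a small allowance $\eta$, because the limit law is continuous.
\end{proof}

\begin{remark}[Normality for the realized outcomes is not enough]
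Modify the example so that half of the pairs have correlation $\theta+x$ and half have correlation $-x$. When all potential outcomes equal one, the conditional variance no longer depends on $x$, and the HT estimator is root-$n$ consistent and asymptotically normal. By (\ref{eq.pair}), however, $\Vh(y)/v(y)$ has a nondegenerate limit with mean one. Since $F$ is strictly concave on $(0,\infty)$, the feasible interval undercovers at every level for small $\epsilon$. It matters that (N) is a property of the design and ranges over outcomes.
\end{remark}

\begin{remark}[Unbounded outcomes]
Under the assumptions of this section, clipping $y$ at $K$ changes $\Vh$ and $\tilde v$ by at most $C\|y-y^K\|_2\|y\|_2$. So (V) implies $\Vh(y)-\tilde v(y)=o_p(N)$ whenever the squared outcomes are uniformly integrable, for instance under bounded fourth moments.
\end{remark}

\section{Specific Designs}\label{sec.specific}

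\subsection{Two ways to use the theorem}

Consider first complete randomization of clusters of sizes $n_c$, with overlap and $\max n_c^2=o(\sum n_c^2)$. Then $\sigma^2$ is of order $\sum n_c^2$, which may be far larger than $n$. Condition (N) is the finite population central limit theorem applied to cluster totals (Li and Ding, 2017). The cluster bound of Middleton (2018) adds one to each entry of $\dm$ whose two units share a cluster. It has bounded diagonal and worst case at most $\sigma^2+4\sum n_c^2$, so it is regular and Theorems \ref{thm.main} and \ref{thm.reg} apply.

The next case is one where four-way probabilities need have no usable form. A design is strongly Rayleigh if the generating polynomial of its treatment indicators has no zeros with all variables in the open upper half-plane. Conditional Poisson and determinantal designs are examples (Borcea, Br\"and\'en and Liggett, 2009).

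\begin{corollary}
In every strongly Rayleigh two-arm design with overlap, (N), (T) and (V) hold for every regular bound.
\end{corollary}
\begin{proof}
The treatment indicators have nonpositive covariances (Borcea, Br\"and\'en and Liggett, 2009). A p.s.d.\ matrix with nonpositive off-diagonal entries is dominated by twice its diagonal, so $\|\dm\|$ is bounded. The error $Z'y$ is a centered linear form in these indicators with bounded coefficients. Rounding the coefficients to a grid of mesh $\eta$ changes it by $O(\eta\sqrt n)$ in $L^2$. The rounded form is a combination of the numbers treated in finitely many disjoint sets, and their generating polynomial inherits the condition on zeros. For such count vectors $X\in\{0,\dots,n\}^k$ with $k$ fixed, $n^{-1/2}(X-\E X)$ has a normal limit whenever its covariance matrix converges (Ghosh, Liggett and Pemantle, 2017). Passing to subsequences and letting $\eta\to0$ gives (N). Theorem \ref{thm.main}(a) gives the rest.
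\end{proof}

\subsection{Overlap cannot be dropped}\label{sec.overlap}

\begin{theorem}
There are sampling designs with $\pi_i\to0$ and $\max_{i\ne j}|d_{ij}|\to0$ in which (N) holds and (V) fails for $\dt=\dm$.
\end{theorem}
\begin{proof}
Let the $N=q^2$ units be the points of the affine plane over a field of odd prime order $q\to\infty$, and put $s=\lfloor\sqrt q\rfloor$. Give half of the $q+1$ directions the sign $e=1$ and half the sign $e=-1$. Choose a direction with probability $(1+e/s)/(q+1)$, then a uniform line in that direction, then a simple random sample of $s$ points on the line.

Two points lie on exactly one line. Hence the averages of $y_i$ and of $y_i^2$ over the chosen line differ from their population averages by $O(q^{-1/2})$ in $L^2$, for bounded $y$. This is negligible next to the sampling error $s^{-1/2}$ within the line. The central limit theorem for simple random sampling then gives (N), with $\sigma^2\sim N^2/s$.

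Here $\pi_i=s/N$. For distinct points on a line of sign $e$, $1+d_{ij}=(1+e/s)(1-1/s)N/(N-1)$, and so $m_{ij}=(e-1)/s+O(s^{-2})$. For $y=1$, $v(y)=0$, whereas
\[
\Vh(y)=(N/s)^2\{s(1-s/N)+(s-1)(e-1)+O(1)\}=\sigma^2\{e+o(1)\}. \qedhere
\]
\end{proof}

Two questions are left open. One is which designs with vanishing assignment probabilities retain the conclusion of Theorem \ref{thm.main}. The other concerns outcomes whose variance is of smaller order than $\sigma^2$, for which (V) does not give a relative error bound.

\appendix
\section{Notation Index}

\begin{center}
\begin{tabular}{|c|p{12cm}|}\hline
$N$ & Length of the stacked outcome vector $y$ \\
$W$, $Z$ & Inverse probability weights $R_i/\pi_i$, and their centered version $W-1$ \\
$\dm$, $\dt$ & Covariance matrix of $Z$, and a variance bound \\
$\mm$ & Matrix with entries $\tilde d_{ij}/(1+d_{ij})$ \\
$v$, $\tilde v$, $\Vh$ & $n^2$ times the HT variance, its bound, and the estimator of the bound \\
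$\cut{\cdot}$, $\sigma^2$ & Largest bilinear value on the unit cube, and $\cut{\dm}$ \\
$\psi$, $g$, $\mu$ & Trimming function, $\psi(x)/(1+x)$, and $xg(x)$ \\
$\rho(z)$, $\Omega$ & Average undercoverage of the oracle interval, and the largest scaled variance of a quadratic form \\ \hline
\end{tabular}
\end{center}

\section{Supplementary Proofs}

\begin{proof}[Proof of Lemma \ref{lem.cover}]
Take $N$ large and condition on $R$. By overlap, $Q$ and $\E Q$ lie between $cN$ and $CN$. Write $Y=\sm^{1/2}G$ with $G$ standard normal. Put $e=\sm^{1/2}Z/\sqrt Q$, a unit vector, and decompose $G=\xi e+G_\perp$ into independent parts. With $\km=\sm^{1/2}\dm\,\sm^{1/2}$,
\[
Z'Y=\sqrt Q\,\xi,\qquad v(Y)=S+2\xi H+\xi^2e'\km e,\qquad S=G_\perp'\km G_\perp,\quad H=e'\km G_\perp .
\]
Since $|2\xi H|\le\xi^2+H^2$ and $\|\km\|\le3L/2$, the coverage event $\{Q\xi^2\le z^2v(Y)\}$ lies between the events
\[
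\{(Q+C)\xi^2\le z^2(S-H^2)\}\quad\text{and}\quad\{(Q-C)\xi^2\le z^2(S+H^2)\}.
\]
Their conditional probabilities are the conditional means of $F\{(S\mp H^2)/(Q\pm C)\}$. The variables $S\mp H^2$ have conditional mean $\tr\km+O(1)=\E Q+O(1)$ and conditional variance $O(N)$. So each argument of $F$ has conditional mean $x_0+O(1/N)$ and conditional variance $O(1/N)$, where $x_0=\E Q/Q$ lies in a fixed compact subset of $(0,\infty)$.

The function $F$ is bounded on the line and smooth on $(0,\infty)$. Hence $|F(x)-F(x_0)-F'(x_0)(x-x_0)|\le C(x-x_0)^2$ for every real $x$. Both conditional probabilities are therefore $F(x_0)+O(1/N)=f(Q/\E Q)+O(1/N)$. Averaging over $R$ completes the proof.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\small
\item Aronow, P. M. and Samii, C. (2017). Estimating average causal effects under general interference, with application to a social network experiment. \emph{Annals of Applied Statistics} 11.
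\item Bakirov, N. K. and Sz\'ekely, G. J. (2005). Student's $t$-test for Gaussian scale mixtures. \emph{Zapiski Nauchnykh Seminarov POMI} 328.
\item Borcea, J., Br\"and\'en, P. and Liggett, T. M. (2009). Negative dependence and the geometry of polynomials. \emph{Journal of the American Mathematical Society} 22.
\item Breidt, F. J. and Opsomer, J. D. (2000). Local polynomial regression estimators in survey sampling. \emph{Annals of Statistics} 28.
\item Chang, H. (2023). Design-based estimation theory for complex experiments. arXiv:2311.06891.
\item Chen, J. (2026). Low-order inclusion probabilities do not determine asymptotic normality. arXiv:2610.09168.
\item Diaconis, P. and Freedman, D. (1984). Asymptotics of graphical projection pursuit. \emph{Annals of Statistics} 12.
\item D\"umbgen, L. and Del Conte-Zerial, P. (2013). On low-dimensional projections of high-dimensional distributions. \emph{IMS Collections} 9.
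\item Fox, J. and Sudakov, B. (2011). Dependent random choice. \emph{Random Structures and Algorithms} 38.
\item Ghosh, S., Liggett, T. M. and Pemantle, R. (2017). Multivariate CLT follows from strong Rayleigh property. \emph{Proceedings of ANALCO}.
\item Gin\'e, E., G\"otze, F. and Mason, D. M. (1997). When is the Student $t$-statistic asymptotically standard normal? \emph{Annals of Probability} 25.
\item Harshaw, C., Middleton, J. A. and S\"avje, F. (2021). Optimized variance estimation under interference and complex experimental designs. arXiv:2112.01709.
\item Ibragimov, R. and M\"uller, U. K. (2010). $t$-statistic based correlation and heterogeneity robust inference. \emph{Journal of Business and Economic Statistics} 28.
\item Klosin, S. and Roth, J. (2026). Simple standard errors for complicated (quasi-)experimental designs. arXiv:2610.12674.
\item Li, X. and Ding, P. (2017). General forms of finite population central limit theorems with applications to causal inference. \emph{Journal of the American Statistical Association} 112.
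\item Middleton, J. A. (2018). A unified theory of regression adjustment for design-based inference. arXiv:1803.06011.
\item Middleton, J. A. (2021). Unifying design-based inference: On bounding and estimating the variance of any linear estimator in any experimental design. arXiv preprint.
\item Pisier, G. (2012). Grothendieck's theorem, past and present. \emph{Bulletin of the American Mathematical Society} 49.
\item Raikov, D. A. (1938). On a connection between the central limit law of the theory of probability and the law of large numbers. \emph{Izvestiya Akademii Nauk SSSR, Seriya Matematicheskaya} 2.
\item Sudakov, V. N. (1978). Typical distributions of linear functionals in finite-dimensional spaces of high dimension. \emph{Soviet Mathematics Doklady} 19.
\end{list}

\end{document}
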